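\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\one}{\mathbf 1}
\newcommand{\CC}{\mathbb C}

\title{On the Karpelevich Region for Multiple Eigenvalues\\ of Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We study how large a stochastic matrix must be to have a nonreal number $\lambda$ as an eigenvalue of algebraic multiplicity at least $k$. Let $N_k(\lambda)$ be the least possible order. The Karpelevich theorem determines $N_1(\lambda)$, and direct sums give $N_k(\lambda)\le kN_1(\lambda)$. We prove that $N_k(\lambda)>kN_1(\lambda)/4$ whenever $N_1(\lambda)$ is finite. As $N_1(\lambda)\to\infty$, the factor $1/4$ improves to $1/2-o(1)$, uniformly in $k$, and we show that $1/2$ is best possible. We also prove an asymptotically sharp form of the Dmitriev--Dynkin inequality with multiplicities: a nonreal $k$-fold eigenvalue on or outside the boundary of the Dmitriev--Dynkin sector of order $m$ requires $(1-O(m^{-1/4}))km$ states. The proof combines a trace inequality, tensor powers of approximate eigenvectors, a trigonometric estimate for the Karpelevich arcs, and a feedback construction.
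\end{abstract}

{\textbf{Keywords:}} Nonnegative matrices, stochastic matrices, Karpelevich region, multiple eigenvalues, cycle stochastic matrices.

{\textbf{AMS subject classifications:}} 15A18, 15A29, 15B51

\section{Introduction}

A square matrix is stochastic if it is entrywise nonnegative and each of its rows sums to one. Its nonreal eigenvalues describe the oscillating modes of the associated Markov chain, and a slowly damped oscillation needs many states. The Karpelevich theorem~\cite{Karpelevich,Ito} makes this precise. It determines the set $\Theta_n$ of all eigenvalues of stochastic matrices of order $n$, and hence the least number of states that can produce a given eigenvalue.

The simplest extremal matrices are the $n$-cycle stochastic matrices, which are supported on a directed cycle with self-loops. Vagenende, Verbeken, Algaba and Guerry~\cite{VVAG} determined their spectral region for $n=4$, and Verbeken and Ginis~\cite{VGcycle} did so for every $n$. Like the Karpelevich theorem, these results concern one eigenvalue at a time. At the other extreme, the nonnegative inverse eigenvalue problem asks for the entire spectrum. It is solved only in small orders or under additional hypotheses; see the survey~\cite{NIEP} and, for orders four and five,~\cite{VGniep}.

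In this paper, we consider a question between these two. If one copy of an eigenvalue needs $N$ states, how many states do $k$ copies need? A direct sum uses $kN$ states, but different modes can share states. An $n$-cycle, for instance, carries about $n/2$ conjugate pairs of distinct eigenvalues. For a nonreal eigenvalue the elementary lower bound is $\max\{N,2k+1\}$, and we know of no published bound that grows like the product $kN$.

We prove that sharing saves at most a bounded factor. More than $kN/4$ states are always needed, and for large $N$ the best constant is $1/2$. For the eigenvalues on the segment from $1$ to $e^{2\pi i/N}$, the direct sum of $k$ cycles is asymptotically optimal as $N\to\infty$. No zero pattern is imposed, and the matrices need not be irreducible or diagonalizable. We do not determine the exact least order for given $\lambda$ and $k$.

The proof has three parts. First, we bound the multiplicity of an eigenvalue in terms of the direction in which it is seen from the point $1$. The central step shows that a weakly damped $k$-fold eigenvalue forces about $k$ approximate modes at each of its first few harmonics. Second, we transfer this bound to the whole disc by taking a suitable power of the matrix. Third, we construct matrices that need only about half as many states as a direct sum.

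\section{Background and context}\label{sec:background}

For nonreal $\lambda$ with $|\lambda|\le1$, define the \emph{damping angle}
\[
\delta(\lambda):=\arctan\frac{1-\Re\lambda}{|\Im\lambda|}\in(0,\pi/2).
\]
Dmitriev and Dynkin~\cite{DD} proved that every nonreal $\lambda\in\Theta_n$ satisfies
\begin{equation}\label{eq:DD}
n\ge \pi/\delta(\lambda).
\end{equation}
Equality holds for $\lambda=\alpha+(1-\alpha)e^{2\pi i/n}$, where $n\ge3$ and $\alpha\in[0,1)$. This is an eigenvalue of the $n$-cycle matrix whose self-loops all have weight $\alpha$. Kellogg and Stephens~\cite{KS} replaced $n$ in \eqref{eq:DD} by the length of the longest cycle.

The sets $\Theta_m$ are compact, increase with $m$, and are symmetric about the real axis. They contain a neighbourhood of $0$ for $m\ge3$. If $\lambda\in\Theta_m$ is nonreal and $t\in[0,1]$, then $t\lambda\in\Theta_m$, as one sees by replacing $A$ with $tA+(1-t)\one\one^T/m$.

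A \emph{Farey pair of order $m$} consists of two neighbours $p/q$ and $r/s$ among the reduced fractions in $[0,1]$ with denominator at most $m$. For $m\ge2$ we label them so that $q<s$. Then $|rq-ps|=1$ and $q+s>m$. The \emph{sector} of the pair is the set of nonzero complex numbers with argument strictly between $2\pi p/q$ and $2\pi r/s$. We use the following part of the Karpelevich theorem, in the form given by Ito.

\begin{theorem}[\cite{Karpelevich,Ito}]\label{thm:K}
Let $m\ge4$. The points of $\Theta_m$ on the unit circle are the roots of unity of order at most $m$. Every boundary point $\lambda$ of $\Theta_m$ in the sector of a Farey pair of order $m$ satisfies
\begin{equation}\label{eq:Ito}
(1-\beta\lambda^{-q})^d=(1-\beta)^d\lambda^{-s},\qquad d=\lfloor m/q\rfloor,
\end{equation}
for some $\beta\in[0,1]$.
\end{theorem}

Several older ideas enter the proof. Section~\ref{sec:forms} uses the spanning tree polynomial of Murasugi and Stoimenow~\cite{MS}, in the determinantal form found in~\cite{HMV}. We apply to it Obrechkoff's inequality for polynomials with nonnegative coefficients~\cite{Obrechkoff}, in the integrated form of Eremenko and Fryntov~\cite{EF}. The comparison between arguments of eigenvalues and phases of a matrix goes back to Horn and Steinberg~\cite{HS}; see also~\cite{WCKQ}. Section~\ref{sec:harmonics} is a quantitative and vector-valued version of a classical argument for the peripheral spectrum, in which the phase of an eigenvector is raised to a power~\cite{Rota}. Section~\ref{sec:sharp} uses the idea of pole assignment from control theory~\cite{Wonham}. We prove what we need from these sources.

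\section{Multiple eigenvalues and the spectral region}

Throughout, multiplicity means algebraic multiplicity.

\begin{definition}
Let $\Theta_{n,k}$ be the set of complex numbers that are eigenvalues of multiplicity at least $k$ of some stochastic matrix of order $n$. Put
\[
N_k(\lambda):=\min\{n:\lambda\in\Theta_{n,k}\},\qquad N(\lambda):=N_1(\lambda).
\]
\end{definition}

The number $N(\lambda)$ is finite exactly when $|\lambda|<1$ or $\lambda$ is a root of unity. Let $\lambda$ be such a number, and assume it is nonreal. Then $N(\lambda)\ge3$, and $\lambda$ does not lie on a segment from $0$ to a root of unity of order less than $N(\lambda)$. Hence it lies in the sector of a Farey pair of order $N(\lambda)-1$. We write $q(\lambda)$ for the smaller denominator of that pair.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ such that, for every $k\ge1$ and every nonreal $\lambda$ with $N=N(\lambda)<\infty$,
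\begin{equation}\label{eq:main1}
\frac{kN}{4}<N_k(\lambda)\le kN
\end{equation}
and
\begin{equation}\label{eq:main2}
N_k(\lambda)\ge\big(1-CN^{-1/4}\big)\,k\,\max\Big\{\frac N2,\ N-q(\lambda)\Big\}.
\end{equation}
Moreover, the constant $1/2$ is optimal:
\begin{equation}\label{eq:main3}
\lim_{m\to\infty}\ \inf\Big\{\frac{N_k(\lambda)}{kN(\lambda)}:\ k\ge1,\ \lambda\notin\mathbb R,\ m\le N(\lambda)<\infty\Big\}=\frac12.
\end{equation}
\end{theorem}

Since $\Theta_2=[-1,1]$, inequality \eqref{eq:main1} places the spectral region for multiple eigenvalues between two Karpelevich regions:
\[
\Theta_{\lfloor n/k\rfloor}\subseteq\Theta_{n,k}\subseteq\Theta_{\lfloor 4n/k\rfloor}\qquad(1\le k\le n).
\]
By \eqref{eq:main2}, the ratio $N_k(\lambda)/(kN)$ tends to $1$, uniformly in $k$, whenever $N\to\infty$ and $q(\lambda)/N\to0$. This includes the equality cases of \eqref{eq:DD} listed above, for which $q(\lambda)=1$.

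The main step towards \eqref{eq:main2} is the following version of \eqref{eq:DD}.

\begin{theorem}[Dmitriev--Dynkin inequality with multiplicities]\label{thm:sector}
There is an absolute constant $C_0$ with the following property. If $\lambda\in\Theta_{n,k}$ is nonreal and $\delta(\lambda)\le\delta<\pi/2$, then
\[
n\ge\big(1-C_0\delta^{1/4}\big)\frac{\pi k}{\delta}.
\]
\end{theorem}

The constant $\pi$ cannot be increased. A direct sum of $k$ copies of an $m$-cycle matrix with equal self-loops has a $k$-fold eigenvalue with $\delta(\lambda)=\pi/m$, and its order is exactly $\pi k/\delta(\lambda)$.

\begin{remark}\label{rem:JLL}
The lower bounds are proved below for all nonnegative matrices of spectral radius at most $1$. They are therefore necessary conditions in the nonnegative inverse eigenvalue problem, and they do not follow from the Karpelevich theorem and the Johnson--Loewy--London trace inequalities (see~\cite{NIEP}).

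To see this, fix a nonreal $\lambda$ with $100\le N(\lambda)<\infty$. Take the list of length $n=25k$ with $3k$ ones, $k$ copies each of $\lambda$ and $\overline\lambda$, and $20k$ zeros. Its power sums satisfy $k\le s_j\le5k$, so $s_j^l\le n^{l-1}s_{jl}$ for all $j,l\ge1$. For large $k$ all its members lie in $\Theta_n$. Yet \eqref{eq:main1} excludes this list for every $k$.
\end{remark}

\begin{remark}[Road map]
The proof is arranged as follows.
\begin{enumerate}
\item Section~\ref{sec:forms} attaches two Hermitian forms to a stochastic matrix and proves a trace inequality for them. It also gives $n\ge\pi k/(2\delta)$, which misses Theorem~\ref{thm:sector} by a factor $2$.
\item Section~\ref{sec:harmonics} recovers this factor by applying the trace inequality to many harmonics at once.
\item Section~\ref{sec:necessary} passes from the damping angle to the Karpelevich region and proves \eqref{eq:main1} and \eqref{eq:main2}.
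\item Section~\ref{sec:sharp} gives the construction that proves \eqref{eq:main3}.
\end{enumerate}
\end{remark}

\section{Reformulation in terms of Hermitian forms}\label{sec:forms}

\begin{remark}[Reduction to irreducible matrices]\label{rem:irr}
Let $A$ be nonnegative with spectral radius at most $1$. Its eigenvalues, with multiplicities, are those of the diagonal blocks of its Frobenius normal form. A block with a nonreal eigenvalue $\lambda$ is irreducible and has Perron root $\rho\in(0,1]$. After division by $\rho$, it is diagonally similar to an irreducible stochastic matrix. That matrix has the eigenvalue $\lambda/\rho$, and $\delta(\lambda/\rho)\le\delta(\lambda)$.
\end{remark}

Let $A=(a_{uv})$ be an irreducible stochastic matrix of order $n\ge2$, with stationary distribution $w$. Fix $c>0$ and put
\[
W=\diag(w),\qquad B=c(I-A),\qquad L=WB,\qquad b_{uv}=ca_{uv}.
\]
Then $L\one=L^T\one=0$. Write
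\[
L=S-iK,\qquad S=\tfrac12(L+L^T),\qquad K=\tfrac i2(L-L^T).
\]
Both $S$ and $K$ are Hermitian and annihilate $\one$, and
\begin{equation}\label{eq:dirichlet}
x^*Sx=\frac12\sum_{u,v}w_ub_{uv}|x_u-x_v|^2 .
\end{equation}
Thus they define Hermitian forms on $\CC^n/\CC\one$, and $S$ is positive definite there.

\begin{definition}
Let $\kappa_1\ge\dots\ge\kappa_{n-1}$ be the eigenvalues of $K$ relative to $S$ on $\CC^n/\CC\one$, and put $\varphi_l:=\arccot\kappa_l\in(0,\pi)$.
\end{definition}

Since $\overline S=S$ and $\overline K=-K$, we have $\varphi_l+\varphi_{n-l}=\pi$. Let $V\subset\CC^n$ be a subspace of dimension $d$ with $\one\notin V$. By the min-max principle, the eigenvalues $\kappa_1(V)\ge\dots\ge\kappa_d(V)$ of $K$ relative to $S$ on $V$ satisfy $\kappa_l(V)\le\kappa_l$.

\begin{lemma}\label{lem:obr}
For every such subspace $V$,
\[
\sum_{l=1}^d\arccot\kappa_l(V)\ge\frac{\pi d^2}{2n}.
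\]
\end{lemma}

\begin{proof}
Let a subscript $0$ denote deletion of the last row and column, and set $P(t)=\det(L_0+tL_0^T)$. The matrix $L+tL^T$ has zero row sums and off-diagonal entries $-(w_ub_{uv}+tw_vb_{vu})$. By the matrix-tree theorem, $P$ has nonnegative coefficients. Since $L+tL^T=(1+t)S-i(1-t)K$,
\[
P(t)=\det S_0\prod_{l=1}^{n-1}\big(1+t-i(1-t)\kappa_l\big)=P(0)\prod_{l=1}^{n-1}\big(1-te^{-2i\varphi_l}\big),\qquad P(0)>0.
\]
For $|x|\le\pi$,
\[
\int_0^1\log|1-te^{2ix}|\,\frac{dt}{t}=-\sum_{j\ge1}\frac{\cos 2jx}{j^2}=|x|(\pi-|x|)-\frac{\pi^2}6.
\]
Let $y\in[0,\pi]$. Integrating $\log|P(te^{2iy})|-\log P(t)\le0$ against $dt/t$ gives
\[
\sum_l|y-\varphi_l|\,(\pi-|y-\varphi_l|)\le\sum_l\varphi_l(\pi-\varphi_l).
\]
Substitute $|y-\varphi_l|=2(y-\varphi_l)_+-y+\varphi_l$ in the linear term and use $\sum_l\varphi_l=(n-1)\pi/2$. The result is
\[
2\pi\sum_l(y-\varphi_l)_+\le(n-1)y^2.
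\]
Hence $\varphi_1+\dots+\varphi_d\ge dy-ny^2/(2\pi)$. Take $y=\pi d/n$ and use $\kappa_l(V)\le\kappa_l$.
\end{proof}

\begin{lemma}\label{lem:rough}
Let $\lambda_1,\dots,\lambda_k$ be eigenvalues in the open upper half-plane, counted with multiplicity, of a nonnegative matrix of order $n$ with spectral radius at most $1$. Then $\sum_l\delta(\lambda_l)\ge\pi k^2/(2n)$.
\end{lemma}

\begin{proof}
Assume first that the matrix is irreducible and stochastic, and take $c=1$. Let $V$ be a $k$-dimensional invariant subspace on which $B$ has the eigenvalues $1-\lambda_l$. Then $\one\notin V$. If the columns of $X$ form a basis of $V$ with $X^*WX=I$, the restriction of $B$ to $V$ has matrix $X^*LX$.

For $t\in[0,1]$, the matrix $T_t=X^*(S-itK)X$ has positive definite Hermitian part, so its eigenvalues lie in the open right half-plane. The sum of their principal arguments is continuous in $t$ and vanishes at $t=0$. By computing $\det T_t$, we see that it is congruent to $-\sum_l\arctan(t\kappa_l(V))$ modulo $2\pi$. The two expressions are therefore equal. Since $\Arg(1-\lambda_l)=\delta(\lambda_l)-\pi/2$, at $t=1$ we obtain
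\[
\sum_l\delta(\lambda_l)=\sum_l\arccot\kappa_l(V),
\]
and Lemma~\ref{lem:obr} applies.

In general, suppose that the $j$th block in Remark~\ref{rem:irr} has order $n_j$ and carries $k_j$ of the eigenvalues. Then $\sum_l\delta(\lambda_l)\ge\sum_j\pi k_j^2/(2n_j)\ge\pi k^2/(2n)$ by the Cauchy--Schwarz inequality.
\end{proof}

The next proposition applies to test vectors that need not be independent. We write $\|\cdot\|_1$ for the trace norm and $\preceq$ for the positive semidefinite order.

\begin{proposition}[Trace inequality]\label{prop:trace}
Let $Z$ be a complex matrix with $n$ rows, and let $G$ be a Hermitian matrix of the same size as $Z^*KZ$, with $0\preceq G\preceq I$. Then
\[
\tr(Z^*SZ)\ge\frac{\pi}{2n}\big(\tr G-\|Z^*KZ-G\|_1\big)_+^2 .
\]
\end{proposition}

\begin{proof}
After replacing $Z$ by $ZU$ and $G$ by $U^*GU$ for a unitary $U$, we may assume $Z^*KZ=\diag(m_r)$. Let $z_r$ be the columns of $Z$, and let $c_r$ be the point of $[0,1]$ nearest to $m_r$. Since $G_{rr}\in[0,1]$, we have $c_r\ge G_{rr}-|m_r-G_{rr}|$. Hence
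\begin{equation}\label{eq:cr}
\sum_rc_r\ge\big(\tr G-\|Z^*KZ-G\|_1\big)_+.
\end{equation}

For $m_r>0$, put $s_r=z_r^*Sz_r/m_r$. Any $d$ of the vectors $z_r/\sqrt{m_r}$ are orthonormal for $K$. Thus $K$ is positive definite on their span $V$, and $\one\notin V$. The sum of the corresponding $s_r$ equals $\sum_l1/\kappa_l(V)$. Since $1/\kappa\ge\arccot\kappa$ for $\kappa>0$, this sum is at least $\pi d^2/(2n)$ by Lemma~\ref{lem:obr}.

With $d(t)=\#\{r:c_r>t\}$, it follows that
\[
\tr(Z^*SZ)\ge\sum_{m_r>0}c_rs_r=\int_0^1\sum_{c_r>t}s_r\,dt\ge\frac\pi{2n}\int_0^1d(t)^2\,dt\ge\frac\pi{2n}\Big(\sum_rc_r\Big)^2.
\]
Now use \eqref{eq:cr}.
\end{proof}

\section{Harmonics of a multiple eigenvalue}\label{sec:harmonics}

The eigenvectors of a cycle with equal self-loops are the entrywise powers of a single eigenvector. For a multiple eigenvalue, each state carries a vector of values, and we use tensor powers instead.

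\begin{definition}
For $j\ge1$ and a complex row vector $x$ with Euclidean norm $|x|$, put
\[
F_j(x):=\frac{x^{\otimes j}}{|x|^{j-1}}\quad(x\ne0),\qquad F_j(0):=0.
\]
For $x\ne0$, let $DF_j(x)$ denote the real-linear derivative of $F_j$ at $x$.
\end{definition}

\begin{lemma}\label{lem:F}
The following properties hold.
\begin{enumerate}
\item For all $x$ and $h$, we have $|F_j(x)|=|x|$ and $|F_j(x+h)-F_j(x)|\le j|h|$.
\item For $x\ne0$, we have $|DF_j(x)[h]|\le j|h|$ and $DF_j(x)[ix]=ijF_j(x)$.
\item For $x\ne0$, we have $|F_j(x+h)-F_j(x)-DF_j(x)[h]|\le6j^2|h|^2/|x|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Where $x+th\ne0$, write $x+th=re$ with $r>0$ and $|e|=1$. Then $F_j(x+th)=rE$, where $E=e^{\otimes j}$ is a unit vector. Primes denote derivatives in $t$. We have $|E'|\le j|e'|$ and
\[
|h|^2=r'^2+r^2|e'|^2,\qquad |(rE)'|^2=r'^2+r^2|E'|^2\le j^2|h|^2.
\]
This bounds the derivative, and integration gives the first property. Differentiating $F_j(e^{it}x)=e^{ijt}F_j(x)$ completes the second.

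Next, $0\le r''\le|h|^2/r$, and $(re)''=0$ gives $|e''|\le3|h|^2/r^2$. Thus
\[
|E''|\le j(j-1)|e'|^2+j|e''|\le(j^2+2j)\frac{|h|^2}{r^2},\qquad
|(rE)''|\le(j^2+4j+1)\frac{|h|^2}r\le\frac{6j^2|h|^2}{r}.
\]
If $|h|\le|x|/2$, then $r\ge|x|/2$ for $t\in[0,1]$, and Taylor's formula gives the third property. Otherwise its left-hand side is at most $2j|h|\le4j|h|^2/|x|$.
\end{proof}

\begin{proposition}\label{prop:harm}
Let $A$ be an irreducible stochastic matrix of order $n$. Let $\lambda$ be an eigenvalue of multiplicity at least $k$, with $\Im\lambda>0$ and $\tan\delta(\lambda)\le\tau$. Then, for every integer $J\ge4$,
\begin{equation}\label{eq:J}
n\ge\frac{\pi k}{\tau}\Big(1-\frac7J-84J^3\tau\Big).
\end{equation}
\end{proposition}

\begin{proof}
Use the notation of Section~\ref{sec:forms} with $c=1/\Im\lambda$. Then $B$ has the eigenvalue $\tau_0-i$, where $0<\tau_0=\tan\delta(\lambda)\le\tau$.

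\medskip
\noindent\emph{Step 1: find approximate eigenvectors.}
Choose an $n\times k$ matrix $X_0$ with $X_0^*WX_0=I$ and $BX_0=X_0T$, where $\tau_0-i$ is the only eigenvalue of $T$. Put $D=T+iI$. Since $T=X_0^*LX_0$,
\[
D+D^*=2X_0^*SX_0\succeq0,\qquad\tr(X_0^*SX_0)=k\tau_0.
\]
Let $\varepsilon=J\tau$. Then $D^*D+\varepsilon^2I\preceq(D+\varepsilon I)^*(D+\varepsilon I)$. Taking determinants, we find that the singular values $\sigma_l$ of $D$ satisfy
\[
\prod_{l=1}^k\Big(1+\frac{\sigma_l^2}{\varepsilon^2}\Big)\le\Big(1+\frac{\tau_0}\varepsilon\Big)^{2k}\le e^{2k/J}.
\]
Hence at most $2k/(J\log2)\le3k/J$ of them exceed $\varepsilon$.

Let the columns of $U$ be orthonormal right singular vectors for the remaining $k'\ge k(1-3/J)$ singular values. Put $X=X_0U$ and $R=(B+iI)X=X_0DU$. Denoting the $u$th row by a subscript $u$, we have $X^*WX=I$ and, by \eqref{eq:dirichlet},
\begin{equation}\label{eq:three}
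\sum_uw_u|X_u|^2=k',\qquad\sum_uw_u|R_u|^2\le\varepsilon^2k,\qquad\sum_{u,v}w_ub_{uv}|X_u-X_v|^2\le2k\tau.
\end{equation}

\medskip
\noindent\emph{Step 2: form the harmonics.}
For $1\le j\le J$, let $Y_j$ be the matrix with rows $F_j(X_u)$, and put
\[
G_{lj}=Y_l^*WY_j,\qquad S_{lj}=Y_l^*SY_j,\qquad K_{lj}=Y_l^*KY_j.
\]
We claim that
\begin{equation}\label{eq:G}
0\preceq G_{jj}\preceq I,\qquad\tr G_{jj}=k',\qquad\tr S_{jj}\le j^2k\tau.
\end{equation}
The two trace statements follow from \eqref{eq:dirichlet}, \eqref{eq:three} and Lemma~\ref{lem:F}(1). For the first statement, arrange a vector $\gamma$ of length $(k')^j$ as a $k'\times(k')^{j-1}$ matrix $\Gamma$. If $X_u\neq0$, then $(Y_j\gamma)_u=X_u\Gamma f_u^T$, where $f_u=(X_u/|X_u|)^{\otimes(j-1)}$ is a unit vector. Therefore
\[
\gamma^*G_{jj}\gamma\le\sum_uw_u|X_u\Gamma|^2=\tr(\Gamma^*\Gamma)=|\gamma|^2 .
\]
This proves \eqref{eq:G}. Put $\eta=J^2k\tau$. By the Cauchy--Schwarz inequality for the trace norm,
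\begin{equation}\label{eq:S}
\|S_{lj}\|_1\le(\tr S_{ll}\,\tr S_{jj})^{1/2}\le\eta.
\end{equation}

\medskip
\noindent\emph{Step 3: show that $Y_j$ has frequency close to $j$.}
Put $\Delta_j=(B+ijI)Y_j$. We have
\[
(BY_j)_u=\sum_vb_{uv}\big(F_j(X_u)-F_j(X_v)\big),\qquad\sum_vb_{uv}(X_u-X_v)=-iX_u+R_u.
\]
If $X_u\ne0$, expand $F_j$ at $X_u$. The linear terms in $(BY_j)_u$ add up to
\[
DF_j(X_u)[-iX_u+R_u]=-ijF_j(X_u)+DF_j(X_u)[R_u].
\]
Lemma~\ref{lem:F} therefore gives
\[
|X_u|\,|(\Delta_j)_u|\le j|X_u||R_u|+6j^2\sum_vb_{uv}|X_u-X_v|^2.
\]
This also holds when $X_u=0$. The matrix $Y_l^*W\Delta_j$ is the sum of the matrices $w_u(Y_l)_u^*(\Delta_j)_u$, each of rank at most one. So \eqref{eq:three} yields
\[
\|Y_l^*W\Delta_j\|_1\le\sum_uw_u|X_u|\,|(\Delta_j)_u|\le j\varepsilon k+12j^2k\tau\le13\eta.
\]
On the other hand, $Y_l^*W\Delta_j=S_{lj}-iK_{lj}+ijG_{lj}$. Together with \eqref{eq:S}, this shows that
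\begin{equation}\label{eq:KG}
\|K_{lj}-jG_{lj}\|_1\le14\eta\qquad(1\le l,j\le J).
\end{equation}

\medskip
\noindent\emph{Step 4: separate different harmonics.}
Interchanging $l$ and $j$ in \eqref{eq:KG} and taking adjoints gives $\|K_{lj}-lG_{lj}\|_1\le14\eta$. For $l<j$, the identity
\[
(j-l)K_{lj}=j(K_{lj}-lG_{lj})-l(K_{lj}-jG_{lj})
\]
and the bound $(j+l)/(j-l)\le1+2l\le3\sqrt{lj}$ imply
\begin{equation}\label{eq:off}
\|K_{jl}\|_1=\|K_{lj}\|_1\le42\eta\sqrt{lj}.
\end{equation}

\medskip
\noindent\emph{Step 5: apply the trace inequality.}
Let
\[
Z=\begin{pmatrix}Y_1&\dfrac{Y_2}{\sqrt2}&\cdots&\dfrac{Y_J}{\sqrt J}\end{pmatrix},\qquad G=G_{11}\oplus\dots\oplus G_{JJ}.
\]
By \eqref{eq:KG} and \eqref{eq:off}, each of the $J^2$ blocks of $Z^*KZ-G$ has trace norm at most $42\eta$. Thus $\|Z^*KZ-G\|_1\le42J^4k\tau$. By \eqref{eq:G},
\[
0\preceq G\preceq I,\qquad\tr G\ge Jk\Big(1-\frac3J\Big),\qquad\tr(Z^*SZ)\le\frac{J(J+1)}2k\tau.
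\]
Proposition~\ref{prop:trace} now gives
\[
n\ge\frac{\pi k}\tau\cdot\frac J{J+1}\Big(1-\frac3J-42J^3\tau\Big)_+^2,
\]
which implies \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sector}]
By conjugation we may assume $\Im\lambda>0$. By choosing $C_0$ large, we may also assume that $\tau=\tan\delta\le4^{-4}$. Apply Proposition~\ref{prop:harm} to each block in Remark~\ref{rem:irr} that has the eigenvalue $\lambda$, and add the inequalities. This proves \eqref{eq:J} for every nonnegative matrix of spectral radius at most $1$.

Take $J=\lceil\tau^{-1/4}\rceil$. Then $7/J+84J^3\tau=O(\delta^{1/4})$ and $1/\tau=(1-O(\delta^2))/\delta$, with absolute implied constants.
\end{proof}

\section{Necessary conditions in the whole disc}\label{sec:necessary}

Fix $m\ge4$ and a Farey pair $p/q$, $r/s$ of order $m$. Put
\[
d=\lfloor m/q\rfloor,\qquad h=\min\{s,qd\}.
\]
Both $s$ and $qd$ are at least $q$ and at least $m+1-q$. Hence
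\begin{equation}\label{eq:h}
h\ge\max\Big\{\frac{m+1}2,\ m+1-q\Big\}>2.
\end{equation}

Realizing matrices for \eqref{eq:Ito} were given by Johnson and Paparella~\cite{JP}. We include a short proof of the statement we need. For $q=1$ the matrix below is an $m$-cycle matrix with equal self-loops.

\begin{lemma}\label{lem:ring}
If $\lambda\ne0$ satisfies \eqref{eq:Ito} with $\beta\in(0,1)$, then $\lambda\in\Theta_m$.
\end{lemma}

\begin{proof}
We have $d\le s$, because $d=s=m$ if $q=1$ and $d\le m/2<s$ otherwise. Choose positive integers $\ell_1,\dots,\ell_d$ with sum $s$ that are either all at most $q$ or all at least $q$.

Take $d$ disjoint directed $q$-cycles and mark one state on each. If $\ell_j>q$, attach a path of $\ell_j-q$ new states that enters the $j$th cycle at the successor of its marked state. In either case there is a state $\ell_j-1$ steps before the $j$th marked state. From the $(j-1)$th marked state, with indices modulo $d$, the chain jumps to that state with probability $1-\beta$ and follows its own cycle with probability $\beta$. All other moves are deterministic. The number of states is $\max\{s,qd\}\le m$.

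Give the value $\lambda^{-t}x_j$ to the state $t$ steps before the $j$th marked state. The eigenvector equations reduce to
\[
(1-\beta\lambda^{-q})x_{j-1}=(1-\beta)\lambda^{-\ell_j}x_j\qquad(j\bmod d).
\]
By \eqref{eq:Ito}, they have a nonzero solution.
\end{proof}

\begin{proposition}[A power with small damping angle]\label{prop:power}
Let $\lambda\notin\Theta_m$ lie in the sector of the Farey pair, with $|\lambda|\le1$. Then $\Im\lambda^q$ has the same sign as $r/s-p/q$, and
\[
\delta(\lambda^q)<\pi/h.
\]
\end{proposition}

\begin{proof}
By conjugation we may assume $p/q<r/s$. Write $\lambda=|\lambda|e^{i\theta}$ with $\theta\in(0,2\pi)$, and put
\[
x=q\theta-2\pi p>0,\qquad y=\frac{2\pi r-s\theta}d>0.
\]
Then
\begin{equation}\label{eq:xy}
sx+qdy=2\pi,\qquad x+y\le2\pi/h<\pi.
\end{equation}
In particular, $\Im\lambda^q=|\lambda|^q\sin x>0$.

\medskip
\noindent\emph{Step 1: find a point of $\Theta_m$ on the same ray.}
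For $\rho\in(0,1]$, consider $U=\rho^{-q}e^{-ix}$ and $V=\rho^{-s/d}e^{iy}$. The segment $[U,V]$ crosses the positive real axis. The crossing point is less than $1$ for $\rho=1$ and tends to infinity as $\rho\downarrow0$. So we can fix $\rho,\beta\in(0,1)$ with
\[
\beta U+(1-\beta)V=1.
\]
The number $\lambda_0=\rho e^{i\theta}$ has $\lambda_0^{-q}=U$ and $\lambda_0^{-s}=V^d$, so it satisfies \eqref{eq:Ito}. By Lemma~\ref{lem:ring}, $\lambda_0\in\Theta_m$, and therefore $|\lambda|>\rho$. Since
\[
\tan\delta(te^{ix})=\frac{t^{-1}-\cos x}{\sin x}
\]
is strictly decreasing in $t$, it suffices to prove $\delta(\lambda_0^q)\le\pi/h$.

\medskip
\noindent\emph{Step 2: parametrize by arguments.}
The line through $U$, $1$ and $V$ has the form $\Re(ze^{-i\psi})=\cos\psi$ with $|\psi|<\pi/2$. Thus $|x+\psi|<\pi/2$, $|y-\psi|<\pi/2$, and
\[
|U|=\frac{\cos\psi}{\cos(x+\psi)},\qquad|V|=\frac{\cos\psi}{\cos(y-\psi)}.
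\]
It follows that $\tan\delta(\lambda_0^q)=(|U|-\cos x)/\sin x=\tan(x+\psi)$. Put $x'=x+2\psi$ and $y'=y-2\psi$. These numbers are positive because $|U|,|V|>1$, and
\[
2\delta(\lambda_0^q)=x+x',\qquad x'+y'=x+y.
\]
For $a,b\ge0$ with $a+b<\pi$, define
\[
g(a,b)=\log\frac{\cos((a-b)/2)}{\cos((a+b)/2)}=2\artanh\Big(\tan\frac a2\tan\frac b2\Big).
\]
This function is symmetric. For fixed $a>0$ it is strictly increasing and convex in $b$, with $g(a,0)=0$. Since $\log|U|=g(x,x')$ and $\log|V|=g(y,y')$,
\begin{equation}\label{eq:g}
g(x,x')=\frac{qd}s\,g(y,y').
\end{equation}

\medskip
\noindent\emph{Step 3: use convexity.}
Let $c=\max\{1,qd/s\}$. If $x'>cy$, then $y'<x$, and
\[
g(x,x')>g(x,cy)\ge c\,g(x,y)>c\,g(y',y),
\]
contrary to \eqref{eq:g}. Hence $2\delta(\lambda_0^q)\le x+cy$. By \eqref{eq:xy}, the right-hand side equals $2\pi/s=2\pi/h$ if $c>1$, and is at most $2\pi/h$ if $c=1$.
\end{proof}

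The following consequence does not require the eigenvalues to coincide.

\begin{proposition}\label{prop:count}
Let $m\ge4$, and let $A$ be a nonnegative matrix of order $n$ with spectral radius at most $1$. In the sector of any Farey pair of order $m$, fewer than $4n/(m+1)$ eigenvalues of $A$, counted with multiplicity, lie outside $\Theta_m$.
\end{proposition}

\begin{proof}
Suppose there are $k\ge1$ such eigenvalues. Their $q$th powers are $k$ eigenvalues of $A^q$. By Proposition~\ref{prop:power}, they lie on the same side of the real axis and have damping angles less than $\pi/h$. Lemma~\ref{lem:rough}, applied to them or to their conjugates, gives $\pi k^2/(2n)<\pi k/h$. Thus $k<2n/h\le4n/(m+1)$ by \eqref{eq:h}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main1} and \eqref{eq:main2}]
The upper bound in \eqref{eq:main1} comes from a direct sum. If $N\le4$, the lower bound follows from $N_k(\lambda)\ge2k$, and \eqref{eq:main2} is trivial for $C\ge2$.

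Let $N\ge5$ and take $m=N-1$, so that $\lambda\notin\Theta_m$. Let $A$ have order $n$ and have $\lambda$ as an eigenvalue of multiplicity at least $k$. Proposition~\ref{prop:count} gives $n>kN/4$.

With $q=q(\lambda)$, the matrix $A^q$ has the nonreal eigenvalue $\lambda^q$ with multiplicity at least $k$. Proposition~\ref{prop:power} allows us to apply Theorem~\ref{thm:sector} with $\delta=\pi/h$. This gives
\[
n\ge\big(1-C_0(\pi/h)^{1/4}\big)kh.
\]
Since $h\ge\max\{N/2,N-q\}$ by \eqref{eq:h}, inequality \eqref{eq:main2} follows.
\end{proof}

\section{The constant $1/2$ is optimal}\label{sec:sharp}

Between the fractions $1/s$ and $1/(s-1)$, the boundary of $\Theta_m$ does not move while $m$ grows from $s$ to $2s-3$. One eigenvalue just beyond this boundary therefore needs at least $2s-2$ states. We show that $k$ blocks of order $s$ can cross it together by sharing one feedback path, whose length does not depend on $k$.

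\begin{proposition}\label{prop:sharp}
For every $s\ge4$ there is an integer $\ell$ with the following property. For every $k\ge1$ there is a nonreal $\lambda$ with $|\lambda|<1$ such that
\[
N(\lambda)\ge2s-2,\qquad N_k(\lambda)\le ks+\ell+1.
\]
\end{proposition}

\begin{proof}
\noindent\emph{Step 1: choose a boundary point.}
The fractions $1/(s-1)$ and $1/s$ form a Farey pair of order $m=2s-3$, with $d=1$. Fix a ray in its sector, and let $\lambda_0$ be the outermost point of $\Theta_m$ on that ray. It is nonreal. By Theorem~\ref{thm:K}, $0<|\lambda_0|<1$, and $\lambda_0$ is a root of
\[
f(z)=z^s-\beta z-(1-\beta)=(z-1)\big(z^{s-1}+\dots+z+1-\beta\big)
\]
for some $\beta\in[0,1]$. In fact $0<\beta<1$, since otherwise $|\lambda_0|=1$. The root is simple, because $\lambda_0f'(\lambda_0)=(s-1)\beta\lambda_0+s(1-\beta)$ is nonreal.

The second factor of $f$ gives a linear relation with positive coefficients among $1,\lambda_0,\dots,\lambda_0^{s-1}$. Also, $1$ and $\lambda_0$ span $\CC$ over $\mathbb R$. Hence there is a constant $C_1$ such that every complex $z\ne0$ can be written as
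\begin{equation}\label{eq:span}
z=\sum_{u=1}^sv_u\lambda_0^{u-1},\qquad v_u>0,\qquad\sum_uv_u\le C_1|z|.
\end{equation}
Fix $\ell\ge1$ with
\begin{equation}\label{eq:ell}
\tfrac94\,C_1|f'(\lambda_0)|\,|\lambda_0|^{\ell+1}<1.
\end{equation}

\medskip
\noindent\emph{Step 2: build the matrix.}
Let $A_0$ be the stochastic matrix with moves $1\to2\to\dots\to s$, in which state $s$ moves to state $2$ with probability $\beta$ and to state $1$ with probability $1-\beta$. Its characteristic polynomial is $f$. For $\varepsilon>0$ and $1\le j\le k$, put
\[
\eta_j=4^{-j},\qquad\rho_j=(1+\varepsilon\eta_j)^{-1}.
\]
Take the $k$ diagonal blocks $\rho_jA_0$ and a directed path of $\ell$ further states, with arcs of weight $1$. Join state $s$ of block $j$ to the first state of the path with weight $1-\rho_j$. Join the last state of the path to state $u$ of block $j$ with weight $v_{ju}$. If
\begin{equation}\label{eq:simplex}
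v_{ju}>0\ \text{ for all }j,u,\qquad\sum_{j,u}v_{ju}<1,
\end{equation}
then all row sums are at most $1$. Adding one absorbing state gives a stochastic matrix of order $ks+\ell+1$ and preserves the eigenvalues.

Suppose that the first state of the path has value $1$. Solving the eigenvector equations with eigenvalue $z$ in block $j$ gives the value $\varepsilon\eta_j(z/\rho_j)^{u-1}/f(z/\rho_j)$ at state $u$. The weights $v_{ju}$ form a perturbation of rank one. By the matrix determinant lemma, the characteristic polynomial before adding the absorbing state is therefore
\[
z^\ell\,\big(1-H(z)\big)\prod_{j=1}^k\det(zI-\rho_jA_0),\qquad
H(z)=z^{-\ell}\sum_{j,u}v_{ju}\frac{\varepsilon\eta_j(z/\rho_j)^{u-1}}{f(z/\rho_j)}.
\]

\medskip
\noindent\emph{Step 3: solve the limiting problem.}
Put $H_\varepsilon(\xi)=H(\lambda_0(1+\varepsilon\xi))$. For $z=\lambda_0(1+\varepsilon\xi)$ we have
\[
f(z/\rho_j)=\varepsilon\lambda_0f'(\lambda_0)(\xi+\eta_j)+O(\varepsilon^2).
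\]
So, as $\varepsilon\downarrow0$ with $k$ and $v$ fixed, $H_\varepsilon$ converges uniformly on $|\xi|\le\eta_k/2$ to
\[
H_0(\xi)=\sum_{j=1}^k\frac{\gamma_j\eta_j}{\xi+\eta_j},\qquad\gamma_j=\frac{\sum_uv_{ju}\lambda_0^{u-1}}{\lambda_0^{\ell+1}f'(\lambda_0)}.
\]
By partial fractions,
\[
1-H_0(\xi)=\frac{\xi^k}{\prod_j(\xi+\eta_j)}\qquad\text{if}\qquad\gamma_j=\prod_{l\ne j}\Big(1-\frac{\eta_l}{\eta_j}\Big)^{-1}\ \text{ for all }j.
\]
In the last product, the factors with $l>j$ contribute at most $3/2$ in total, and each factor with $l<j$ has modulus at most $1/3$. Thus these values satisfy $\gamma_j\ne0$ and $\sum_j|\gamma_j|\le9/4$. By \eqref{eq:span} and \eqref{eq:ell}, they are produced by a vector $v^0$ that satisfies \eqref{eq:simplex}.

\medskip
\noindent\emph{Step 4: cross the boundary.}
For small $\varepsilon\ge0$, consider the real-linear map
\[
\Phi_\varepsilon:\mathbb R^{ks}\to\CC^k,\qquad\Phi_\varepsilon(v)=\big(H_\varepsilon(\varepsilon),H_\varepsilon'(\varepsilon),\dots,H_\varepsilon^{(k-1)}(\varepsilon)\big).
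\]
By Step 3, $\Phi_\varepsilon\to\Phi_0$ and $\Phi_0(v^0)=(1,0,\dots,0)$. The map $\Phi_0$ is surjective. Indeed, $v\mapsto\gamma$ is surjective, and $H_0^{(t)}(0)=(-1)^tt!\sum_j\gamma_j\eta_j^{-t}$ for $0\le t<k$ is an invertible Vandermonde system.

Hence, for small $\varepsilon>0$, the equation $\Phi_\varepsilon(v)=(1,0,\dots,0)$ has a solution close to $v^0$, which still satisfies \eqref{eq:simplex}. For this solution, $1-H$ has a zero of order at least $k$ at
\[
\lambda=(1+\varepsilon^2)\lambda_0.
\]
Thus $N_k(\lambda)\le ks+\ell+1$. Finally, $|\lambda|<1$ for small $\varepsilon$, and $\lambda\notin\Theta_{2s-3}$ by the choice of $\lambda_0$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main3}]
By \eqref{eq:main2}, the infimum is at least $(1-Cm^{-1/4})/2$. For $s\ge4$ with $2s-2\ge m$, Proposition~\ref{prop:sharp} shows that it is at most $(ks+\ell+1)/(k(2s-2))$ for every $k$. Let first $k\to\infty$ and then $s\to\infty$.
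\end{proof}

\section{Conclusions and further research questions}

Sections~\ref{sec:necessary} and~\ref{sec:sharp} together prove Theorem~\ref{thm:main}. The least order for a nonreal $k$-fold eigenvalue is thus determined, within a factor $4$, by $k$ and the Karpelevich theorem. As $N(\lambda)\to\infty$, the largest possible saving over a direct sum tends to a factor $2$. The saving disappears asymptotically if, in addition, $q(\lambda)/N(\lambda)\to0$.

Three questions remain open here. First, the best constant $c$ for which $N_k(\lambda)\ge c\,kN(\lambda)$ holds for all $k$ and all nonreal $\lambda$ lies between $1/4$ and $1/2$. Is it $1/2$? Second, can the bound in Theorem~\ref{thm:sector} be improved to $n\ge k(\pi/\delta-O(1))$? Third, our lower bounds also hold for geometric multiplicity, but the construction of Section~\ref{sec:sharp} controls only algebraic multiplicity. It would be interesting to know whether $k$ independent eigenvectors always require $(1-o(1))kN(\lambda)$ states as $N(\lambda)\to\infty$.

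\section{Declaration on the use of generative AI}

The text and proofs of this manuscript were produced by an AI system. No proof depends on numerical computation.

\end{document}
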